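# Three Views Determine the Posterior in Bounded Content–Style Models with Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view self-supervised learning (SSL) provably separates content from style when the content can be recovered from each view. Once views are noisy, the right target is the posterior over content. Optimal SSL representations are known to be sufficient statistics, but converting them into a posterior has required knowledge of the generative process or of a family containing it. We remove this requirement. Suppose that the clean views of different contents have disjoint supports, are bounded (or sub-Gaussian and non-negative), and are corrupted by additive noise with all exponential moments. We prove that three noisy views determine the posterior among *all* models with conditionally i.i.d. views. When the mutual information is finite, every global minimiser of a three-view probabilistic InfoNCE loss therefore outputs the true posterior up to relabelling. It needs no knowledge of the prior, mixing function, noise law or latent dimension. Three is optimal: two views can fail at every level of Gaussian noise, although they suffice under a convexity condition. Two views also suffice asymptotically, at the scale of the standard error, whenever the latent has an asymptotically normal estimator whose covariance can be estimated from the view.

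## 1 Introduction

Identifiability theory explains SSL by showing that it inverts a generative process. If views share their content, differ in style, and are produced by an invertible map, then aligning them recovers the content (von Kügelgen et al., 2021). This account stops once noise is added, because the content is no longer a function of the view.

De Llanza Varona, Singh and Buckley argue that SSL then learns a sufficient statistic, so that some function of the representation equals the posterior. They support this with experiments on noisy content–style models. That function depends on the prior and the likelihood, however. They close by asking how uncertainty could be extracted without access to the generative process.

A natural proposal is to let the encoder output a distribution, for example through a wide softmax layer, and train it to explain the dependence between views. Such an encoder can represent essentially any latent variable model. Its uncertainty is guaranteed to be right only if no other model, of any form or dimension, fits the views equally well. We find how many views this takes.

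- **Three views suffice** when the clean views are sub-Gaussian with disjoint supports that are bounded below, and the noise has all exponential moments (Theorem 1). Near-optimal encoders then converge to the posterior (Corollary 1).
- **Two views do not suffice in general.** They succeed under a convex separation condition. Under Gaussian noise they fail if, with positive probability, the clean views of one content surround those of another (Theorem 2).
- **Two views suffice asymptotically** for latents with an asymptotically normal estimator and an estimable covariance, which may vary between views (Theorem 3).

### 1.1 Related work

**SSL and inversion of the generative process.** Zimmermann et al. (2021) and von Kügelgen et al. (2021) treat noiseless, invertible mixing. Additive noise can be removed by deconvolution (Khemakhem et al., 2020; Gassiat et al., 2022), provided that the fitted model has additive noise too. We impose no such structure on the learner.

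**Probabilistic encoders.** Our objective comes from recognition-parametrised models (Walker et al., 2023; Aitchison & Ganev, 2023). Kirchhof et al. (2023) recover posteriors when both truth and encoder are von Mises–Fisher with a uniform prior. Wang et al. (2024) recover finitely many classes when each has an observation that reveals it with certainty. Sahani (2026) proves identifiability from three observations, not necessarily identically distributed, when both models have exponential-family recognition factors. Our results need neither a parametric family nor revealing observations.

**Repeated measurements.** Classical three-view theorems impose rank or injectivity conditions on every candidate model (Kruskal, 1977; Hu & Schennach, 2008; Allman et al., 2009). Their conclusion can fail for unrestricted candidates (Section 4.2). Vandermeulen & Scott (2019) draw this distinction for finite mixtures, and we borrow their word *determined*. They show that four views determine a finite mixture of linearly independent components. Proposition 1 carries that result over to general latents.

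**Rigidity of exchangeable sequences.** Zheng & Zhou (2026) proved the conjecture of Newman (2026) that one jointly Gaussian pair determines an infinite exchangeable sequence. This is the case of Theorem 2(a) with no style, Gaussian content and Gaussian noise. Their idea of dominating part of a mixture by the whole also appears in our proofs, and Lemma 4 is their argument.

## 2 Background

### 2.1 Determination

A *model* consists of a prior $\pi$ on $\Theta$ and likelihoods $l_\theta$ on a view space $\mathcal X$. All spaces are Polish, and distinct latents have distinct likelihoods. Views are i.i.d. given $\theta$, so $m$ views have law
$$P_m=\int l_\theta^{\otimes m}\,\pi(d\theta),\qquad P:=P_1 .$$
Write $l(\varphi)$ for the function $\theta\mapsto\int\varphi\,dl_\theta$. We call $n$ views *complete* if the products $l(\varphi_1)\cdots l(\varphi_n)$, with $\varphi_i$ bounded, span a dense subspace of $L^2(\pi)$.

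A *rival* is any prior $\mu$ on any space $\mathcal Z$, with any likelihoods $k_z$ on $\mathcal X$. It is *equivalent* to the model if the random measures $k_Z$ and $l_\theta$ have the same law. In that case $k_z=l_{\hat\theta(z)}$ almost surely for a Borel map $\hat\theta$. This map sends the rival's posterior to the true posterior, after any number of observations.

We say that $m$ views **determine the posterior** if every rival with $m$-view law $P_m$ is equivalent to the model.

### 2.2 SSL objective

An *encoder* is a kernel $q(dz\mid x)=r(x,z)\mu(dz)$ into any latent space, where $\mu=\int q(\cdot\mid x)P(dx)$. Its critic and loss are
$$S_q(x_{1:m})=\int\prod_{i=1}^m r(x_i,z)\,\mu(dz),\qquad \mathcal L_m(q)=-\mathbb E_{P_m}\log S_q+\log\mathbb E_{P^{\otimes m}}S_q .$$
This is InfoNCE in its Donsker–Varadhan form, with infinitely many negatives. For a softmax encoder, $S_q=\sum_z\mu(z)^{1-m}\prod_i q(z\mid x_i)$.

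An encoder defines a rival $k_z(dx)=r(x,z)P(dx)$, whose posterior is $q$ and whose $m$-view law is $P^q_m=S_qP^{\otimes m}$. The second term of the loss is therefore zero. By convexity, $\mathrm{KL}(P_m\|P^{\otimes m})\le mI[X;\theta]$. So if $I[X;\theta]<\infty$, then
$$\mathcal L_m(q)=\mathrm{KL}(P_m\|P_m^q)-\mathrm{KL}(P_m\|P^{\otimes m}), \tag{1}$$
and the true posterior attains the minimum.

### 2.3 Content and style

The latent $\theta$ is the content. Each view draws its own style $s$, from a law that may depend on $\theta$, and forms a clean view $Y=f(\theta,s)\in\mathbb R^p$. The observation $X$ is then drawn from a noise channel given $Y$.

Let $Q_\theta$ be the law of $Y$ given $\theta$. We call its closed support $O_\theta$ the *orbit* of $\theta$.

## 3 Theory

We use two assumptions. Both concern the data alone.

**Assumption 1.** *The orbits are pairwise disjoint, and $\mathbb E e^{\gamma|Y|^2}<\infty$ for some $\gamma>0$.*

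This holds whenever $f$ is continuous and injective on a compact set of latents.

**Assumption 2.** *For each $u\in\mathbb R^p$ there is a measurable $w_u\ge0$ with $\mathbb E[w_u(X)\mid Y=y]=e^{u\cdot y}$ for all $y$.*

This holds for $X=Y+\varepsilon$ if $\varepsilon$ is independent noise with all exponential moments: take $w_u(x)=e^{u\cdot x}/\mathbb Ee^{u\cdot\varepsilon}$. It still holds if an unknown measurable injection is applied after the noise.

**Theorem 1 (Three views).** *Suppose Assumptions 1 and 2 hold and each orbit is bounded below in every coordinate. Then three views determine the posterior.*

The last condition is automatic for bounded orbits and for non-negative pixel intensities.

*Proof sketch.* A rival with the correct two-view law induces an isometry $U:L^2(\pi)\to L^2(\mu)$. It is equivalent to the model once $U$ preserves disjointness of supports. Take $g$ supported on the contents whose orbits lie in a given half-space. Two views form the weight $(Ug)^2$, and the third bounds the Laplace transform of the rival's likelihoods under that weight. A Phragmén–Lindelöf argument shows that these likelihoods involve no content whose orbit leaves the half-space. Half-spaces distinguish the orbits, which finishes the proof.

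**Corollary 1 (InfoNCE posteriors).** *Assume the hypotheses of Theorem 1 and $I[X;\theta]<\infty$, and let $m=3$.*

*(a) Every minimiser $q$ of $\mathcal L_m$ satisfies $\hat\theta_\#q(\cdot\mid x)=p(\cdot\mid x)$ for $P$-almost every $x$.*

*(b) Encoders with finite latent spaces approach the minimum. Let $q_j$ be any encoders whose losses tend to the minimum, with rivals $k^j$. For every bounded, weakly continuous function $\Phi$ of a probability measure,*
$$\mathbb E\left|\int\Phi(k^j_z)\,q_j(dz\mid X)-\mathbb E[\Phi(l_\theta)\mid X]\right|\to0 .$$

Part (b) gives an explicit way to extract uncertainty. Choose a bounded continuous feature $\varphi$, and give each softmax class the prototype
$$\varphi_z=\frac{\mathbb E[q(z\mid X)\varphi(X)]}{\mathbb E[q(z\mid X)]}.$$
The mean and variance of $\varphi_z$ under $q(z\mid x)$ converge in $L^1(P)$ to the posterior mean and variance of the denoised feature $l(\varphi)(\theta)$. Only the encoder and unlabelled data are used.

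Most SSL methods use two views. Whether this is enough depends on the geometry of the orbits.

**Theorem 2 (Two views).** *Suppose Assumptions 1 and 2 hold. Let $H\subset\mathbb R^{2p}$ be the closed convex hull of the support of a clean positive pair $(Y,Y')$.*

*(a) If $O_\theta\times O_{\theta'}\not\subset H$ for all $\theta\ne\theta'$, then two views determine the posterior.*

*(b) Suppose the noise is additive $N(0,\sigma^2I)$ with $\sigma>0$. If, with positive $\pi\otimes\pi$ probability, $O_{\theta'}$ is a compact subset of the interior of $\operatorname{conv}O_\theta$, then two views do not determine the posterior.*

Two cases of (a) are easy to check.

- Some linear map $A$ is constant on each orbit and distinguishes the orbits. Then $H\subset\{Ay=Ay'\}$.
- The clean views lie in a closed subset of a sphere, on which the content is a continuous function. Then a pair of clean views belongs to $H$ only if it belongs to the support of $(Y,Y')$.

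The ambiguity in (b) disappears for smooth models at low noise, even relative to the noise level. We prove this for any sequence of models, indexed by $j$, without Assumptions 1 and 2. Let $\vartheta_j=\vartheta_j(\theta)\in\mathbb R^d$ be a quantity of interest, rescaled so that its standard error is of order one.

**Assumption 3.** *There are statistics $t_j(X)\in\mathbb R^d$ and a tight sequence of positive semidefinite matrices $\Sigma_j(X)$ with the following property. For an independent standard Gaussian $G$ and every bounded continuous $\Phi$,*
$$\mathbb E\big[\Phi(t_j-\vartheta_j,\Sigma_j)-\Phi(\Sigma_j^{1/2}G,\Sigma_j)\,\big|\,\theta\big]\to0\quad\text{in probability.}$$

**Theorem 3 (Two views, asymptotically).** *Suppose Assumption 3 holds and each model has $I[X;\theta]<\infty$. Let $q_j$ be any encoders with $\mathcal L_2(q_j)-\min\mathcal L_2\to0$. Let $\hat\vartheta_j(z)$ be the coordinatewise lower median of $t_j$ under $k^j_z$. Then for every bounded continuous $\Phi$,*
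$$\mathbb E\left|\int\Phi\big(\hat\vartheta_j(z)-t_j(X)\big)\,q_j(dz\mid X)-\mathbb E\big[\Phi(\vartheta_j-t_j(X))\mid X\big]\right|\to0 .$$

The priors are arbitrary, so the posterior need not be Gaussian. The statistics $t_j$ serve only to put coordinates on the learned latent space. Training does not use them.

For example, let $Y$ be bounded, let $\theta=\kappa(Y)$ with $\kappa\in C^1(\mathbb R^p,\mathbb R^d)$, and add $N(0,\sigma_j^2I)$ noise with $\sigma_j\to0$. A first-order expansion gives Assumption 3 with
$$\vartheta_j=\theta/\sigma_j,\qquad t_j=\kappa(X)/\sigma_j,\qquad \Sigma_j=D\kappa(X)D\kappa(X)^\top .$$

Finally, further views let us drop the tail conditions and the injectivity of the mixing.

**Proposition 1 (More views).** *Let $X=Y+\varepsilon$, where $\varepsilon$ is independent noise whose characteristic function is non-zero on a dense set.*

*(a) If $\theta$ is almost surely a measurable function of $n$ clean views, then $2n+2$ noisy views determine the posterior.*

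*(b) This holds with $n=d+1$ if $\Theta\subset\mathbb R^d$, the style space $S$ and $f$ are definable in an o-minimal structure, and $Q_\theta(f(\theta',S))=0$ for all $\theta\neq\theta'$.*

Networks with ReLU, leaky ReLU or tanh activations are definable in such a structure (Wilkie, 1996). Corollary 1 also holds with $m=2$ under Theorem 2(a), and with $m=2n+2$ under Proposition 1.

## 4 Examples

### 4.1 Toy model 1

Let $Y=\theta\,(2\cos s,\sin s)$, with $s$ uniform and any non-degenerate prior on $\theta\in[1,2]$. Add $N(0,\sigma^2I)$ noise.

The orbits are nested ellipses. By Theorem 2(b), two views fail for every $\sigma>0$. By Theorem 1, three succeed. The number of views in Theorem 1 is therefore optimal.

As $\sigma\to0$, Theorem 3 applies with limiting variance $\tfrac14\cos^2s+\sin^2s$. This varies by a factor of four between views of the same content.

### 4.2 Toy model 2

Take two equally likely contents with $C^{-1}l_0\le l_1\le Cl_0$, and put
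$$k_z=(\tfrac12-z)\,l_0+(\tfrac12+z)\,l_1 .$$
For some $r>\frac12$, this is a probability measure whenever $|z|\le r$. The true model has $z=\pm\frac12$. Consider the rival with $z=\pm r$, each with probability $1/(8r^2)$, and $z=0$ otherwise. The two laws of $z$ share their first three moments. Hence the three-view laws agree, although the models are not equivalent.

Such bounds on the likelihood ratio arise in two ways.

- Take $Y=\theta\in\{0,1\}$ with Laplace noise.
- Take $Q_\theta\propto\sum_{i\equiv\theta\ (\mathrm{mod}\ 2)}e^{-i^2}\delta_i$ with $N(0,1)$ noise. Each density is $e^{-x^2/3}$ times a positive continuous periodic function.

So Theorem 1 fails if either Assumption 2 or the lower bound on the orbits is removed. The same examples show that Proposition 1(a) is sharp for $n=1$. In both, $l_0$ and $l_1$ are linearly independent.

## 5 Limitations and Discussion

Our results concern population losses and global or near-global minimisers. They apply to the probabilistic critic of Section 2.2 and make no claim about the usual exponentiated dot product. We give no rates. The exact theorems use the far tails of the view distribution, so convergence may be slow.

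The two parts of Theorem 2 leave a gap, and an exact criterion for two views remains open. Our exact results also require the content to be recoverable from finitely many *clean* views. They do not cover bottlenecks for which this fails.

Within these limits, the uncertainty that SSL encodes can be read out without a generative model. Two clean views identify the content, and under the hypotheses of Theorem 1 noise costs at most one more.

## References

L. Aitchison and S. Ganev. InfoNCE is variational inference in a recognition parameterised model. arXiv:2107.02495, 2023.

E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.

R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.*, 1996.

M. De Llanza Varona, R. Singh and C. L. Buckley. Self-supervised learning encodes uncertainty.

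L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

G. Folland and A. Sitaram. The uncertainty principle: a mathematical survey. *J. Fourier Anal. Appl.*, 1997.

E. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.

Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

M. Kirchhof, E. Kasneci and S. J. Oh. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. *ICML*, 2023.

J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.

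J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

M. Newman. Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654, 2026.

M. Sahani. Sufficient conditions for the identifiability of exponential-family recognition-parametrised models. arXiv:2612.49199, 2026.

E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.

W. Walker, H. Soulat, C. Yu and M. Sahani. Unsupervised representation learning with recognition-parametrised probabilistic models. *AISTATS*, 2023.

Y. Wang, Q. Zhang, Y. Guo and Y. Wang. Non-negative contrastive learning. *ICLR*, 2024.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

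Y. Zheng and Q. Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976, 2026.

R. Zimmermann et al. Contrastive learning inverts the data generating process. *ICML*, 2021.

## A Appendix

We use four standard facts.

- An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995).
- Countably many Borel sets that separate points generate the Borel σ-algebra. This follows from the first fact.
- The $N$-view laws, for all $N$, determine the law of $l_\theta$. This is uniqueness in de Finetti's theorem.
- Random probability measures are tight if their mean measures are tight.

Write $\tilde\tau(u)=\int e^{u\cdot y}\tau(dy)$ for the Laplace transform. A signed measure $\tau$ has a *Gaussian moment* if $\int e^{\gamma|y|^2}d|\tau|<\infty$ for some $\gamma>0$. Such a measure is determined by $\tilde\tau$. We write $L^2(E)$ for the functions in $L^2(\pi)$ that vanish outside $E$.

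### A.1 The two-view isometry

In this subsection Assumptions 1 and 2 hold, and $(\mu,k)$ is a rival with two-view law $P_2$. Put
$$e_u(\theta)=\tilde Q_\theta(u),\qquad E_V=\{\theta:Q_\theta(V)>0\},\qquad \tau_a=\int a(\theta)\,Q_\theta\,\pi(d\theta).$$

**Lemma 1.** *(i) For $a\in L^2(\pi)$, the measure $\tau_a$ has a Gaussian moment. If its restriction to a Borel set $V$ is zero, then $a=0$ almost everywhere on $E_V$.*

*(ii) One view is complete. There is a linear isometry $U:L^2(\pi)\to L^2(\mu)$ with $Ul(\varphi)=k(\varphi)$ for bounded $\varphi$. It satisfies $U1=1$ and $Ue_u=k(w_u)\ge0$.*

*Proof.* (i) The set $\{(\theta,y):y\in O_\theta\}$ is Borel, since $y\in O_\theta$ exactly when $Q_\theta$ charges every rational ball containing $y$. Its projection to $y$ is injective. Hence $\theta=\kappa(Y)$ almost surely for a Borel map $\kappa$.

So $\tau_a$ has density $a\circ\kappa$ with respect to the law of $Y$, and $|\tau_a|=\tau_{|a|}$. Cauchy–Schwarz gives the Gaussian moment. The identity $|\tau_a|(V)=\int|a(\theta)|Q_\theta(V)\pi(d\theta)$ gives the second claim.

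(ii) Equality of the two-view laws gives $\|l(\varphi)\|_2=\|k(\varphi)\|_2$. This defines $U$ on the closure of the space of functions $l(\varphi)$.

We have $l(w_u\wedge N)\uparrow e_u$ as $N\to\infty$, and $e_u\in L^2(\pi)$ by Jensen's inequality. So the closure contains $e_u$, and $Ue_u=k(w_u)$. If $a$ is orthogonal to every $e_u$, then $\tilde\tau_a=0$, so $a=0$ by (i). The closure is therefore all of $L^2(\pi)$. ∎

Say that a Borel set $E\subset\Theta$ *splits* if $Ug\cdot Ug'=0$ almost everywhere for all $g\in L^2(E)$ and $g'\in L^2(E^c)$. It is enough to check dense sets of $g$ and $g'$, because this product is continuous from $L^2\times L^2$ to $L^1$.

**Lemma 2.** *If the sets that split generate the Borel σ-algebra, then the rival is equivalent to the model.*

*Proof.* Suppose $E$ splits. The functions $U1_E$ and $U1_{E^c}$ have sum one and product zero, so they are complementary indicators. Decomposing $g=1_Eg+1_{E^c}g$ gives
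$$U(1_Eg)=U1_E\cdot Ug\qquad\text{for all }g\in L^2(\pi). \tag{2}$$
The class of sets for which $U1_E$ is an indicator and (2) holds is closed under complements, finite intersections and increasing unions. It therefore contains every Borel set.

By linearity and uniform approximation, $U(ag)=Ua\cdot Ug$ for every bounded $a$. Hence, for every $N$,
$$\int\prod_{i\le N}k(\varphi_i)\,d\mu=\Big\langle U\prod_{i\le N}l(\varphi_i),\,U1\Big\rangle=\int\prod_{i\le N}l(\varphi_i)\,d\pi .$$
All the $N$-view laws agree. ∎

### A.2 A support lemma

**Lemma 3.** *Let $\tau$ be a signed measure with a Gaussian moment. Let $\nu$ be a positive measure with finite Laplace transform, supported in a closed convex set $D$. If $|\tilde\tau(u)|\le\tilde\nu(u)$ for all real $u$, then $\tau$ is supported in $D$.*

*Proof.* It suffices to treat a half-space $D=\{\omega\cdot y\le\alpha\}$. Fix $u$ and define the entire function
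$$F(\zeta)=\int e^{\zeta(\omega\cdot y-\alpha)}e^{u\cdot y}\,\tau(dy),\qquad\zeta=\lambda+i\xi .$$
For $\lambda\ge0$ we have $|F(\lambda)|\le e^{-\lambda\alpha}\tilde\nu(u+\lambda\omega)\le\tilde\nu(u)$. The Gaussian moment gives $|F(\lambda+i\xi)|\le Ce^{b\lambda^2}$ for some $b>0$ and $C\ge\tilde\nu(u)$.

For $\delta>0$, consider $F(\zeta)e^{i\delta\zeta^2}$ in the first quadrant. Its modulus is $|F(\zeta)|e^{-2\delta\lambda\xi}$. This is at most $C$ on the real axis and throughout the region $\xi\ge b\lambda/(2\delta)$. The remaining sector has opening less than $\pi/2$, and the function has order at most two. By the Phragmén–Lindelöf principle it is bounded by $C$ there too. Letting $\delta\to0$ and using complex conjugation gives $|F|\le C$ for all $\lambda\ge0$.

Take $\chi\in C_c^\infty(0,\infty)$. By Fourier inversion, for every $\lambda>0$,
$$\int\chi(\omega\cdot y-\alpha)e^{u\cdot y}\,\tau(dy)=\frac1{2\pi}\int F(\lambda+i\xi)\left(\int\chi(r)e^{-(\lambda+i\xi)r}dr\right)d\xi .$$
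The inner integral is $O(|\lambda+i\xi|^{-2})$, so the right side tends to zero as $\lambda\to\infty$. Thus the measure $\chi(\omega\cdot y-\alpha)\tau(dy)$ has zero Laplace transform at every $u$, and so vanishes. Since $\chi$ was arbitrary, $\tau$ is supported in $D$. ∎

### A.3 Three views

*Proof of Theorem 1.* Let the rival have three-view law $P_3$. For bounded $w\ge0$ and $g=l(\varphi)$,
$$\int k(w)\,(Ug)^2\,d\mu=\int l(w)\,g^2\,d\pi .$$
By density this holds for every $g\in L^2(\pi)$. Taking $w=w_u\wedge N$ and letting $N\to\infty$ gives
$$\int Ue_u\,(Ug)^2\,d\mu=\int e_u\,g^2\,d\pi. \tag{3}$$

Let $D$ be a closed half-space and put $E=\{\theta:O_\theta\subset D\}$, so that $E^c=E_{D^c}$. We show that $E$ splits. Take a bounded $g\in L^2(E)$ and any $g'\in L^2(E^c)$, and set
$$v=\min\{1,(Ug)^2\}\operatorname{sign}(Ug'),\qquad a=U^*v .$$
Using $Ue_u\ge0$ and (3),
$$|\tilde\tau_a(u)|=|\langle v,Ue_u\rangle|\le\int Ue_u\,(Ug)^2\,d\mu=\tilde\tau_{g^2}(u).$$
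The positive measure $\tau_{g^2}$ is supported in $D$. By Lemma 3, so is $\tau_a$. By Lemma 1(i), $a=0$ on $E^c$. Consequently
$$0=\langle a,g'\rangle=\int\min\{1,(Ug)^2\}\,|Ug'|\,d\mu ,$$
and $E$ splits.

Let $h_\theta(\omega)=\sup_{y\in O_\theta}\omega\cdot y$. We have shown that the sets $\{\theta:h_\theta(\omega)\le\alpha\}$ split. By Lemma 2, it remains to show that those with rational $\omega$ and $\alpha$ separate contents.

Suppose they do not separate $\theta$ and $\theta'$. Each orbit is closed and bounded below. So on the open negative orthant, $h_\theta$ and $h_{\theta'}$ are finite and convex, and their suprema are attained. They agree at rational points, hence on the whole orthant.

Choose $\omega$ at which this common function is differentiable. Every maximiser of $\omega\cdot y$ over either orbit is a subgradient at $\omega$, and so equals the gradient. The two orbits therefore share a point, which forces $\theta=\theta'$. ∎

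### A.4 Two views

*Proof of Theorem 2(a).* Write $Q(\psi)$ for the function $\theta\mapsto\int\psi\,dQ_\theta$. Let $\rho$ be a smooth, even probability density supported in the ball of radius $\delta$, and put $\rho_y=\rho(y-\cdot)$. For measurable $v$ with $|v|\le1$, define
$$\tau(y,y')=\int v\cdot UQ(\rho_y)\cdot UQ(\rho_{y'})\,d\mu .$$
We have $\|Q(\rho_y)\|_2\le\|\rho\|_\infty\,\mathbb P(|Y-y|\le\delta)^{1/2}$. So $\tau$ is the density of a signed measure with a Gaussian moment. Since $Ue_u\ge0$,
$$|\tilde\tau(u,u')|=\tilde\rho(u)\tilde\rho(u')\left|\int v\,Ue_u\,Ue_{u'}\,d\mu\right|\le\tilde\rho(u)\tilde\rho(u')\,\mathbb Ee^{u\cdot Y+u'\cdot Y'} .$$
By Lemma 3, $\tau$ is supported within distance $2\delta$ of $H$.

Let $V,V'$ be rational open balls with $V\times V'$ disjoint from $H$. Take $\psi\in C_c(V)$ and $\psi'\in C_c(V')$. Integrate $\tau$ against $\psi\otimes\psi'$ and let $\delta\to0$. Since $v$ is arbitrary, we obtain $UQ(\psi)\cdot UQ(\psi')=0$. By Lemma 1(i), the functions $Q(\psi)$ are dense in $L^2(E_V)$, and likewise for $V'$. Therefore
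$$Ug\cdot Ug'=0\qquad\text{for all }g\in L^2(E_V),\ g'\in L^2(E_{V'}). \tag{4}$$
By hypothesis, these countably many rectangles $E_V\times E_{V'}$ cover all pairs of distinct contents.

Fix a Borel set $E$. By Lusin's theorem there are compact sets $K\subset E$ and $K'\subset E^c$, of total mass arbitrarily close to one, on which all the indicators $1_{E_V}$ are continuous. Finitely many of the rectangles then cover $K\times K'$.

Partition $K$ and $K'$ according to the finitely many sets involved. Each product of two cells lies in a single rectangle. So (4) and bilinearity give $Ug\cdot Ug'=0$ for $g\in L^2(K)$ and $g'\in L^2(K')$. Passing to the limit shows that $E$ splits, and Lemma 2 applies. ∎

*Proof of Theorem 2(b).* Suppose $O_{\theta'}$ is a compact subset of the interior of $\operatorname{conv}O_\theta$. Then some $\delta$-neighbourhood of it lies in the convex hull of finitely many points $y_i\in O_\theta$. Hence $\max_i u\cdot y_i\ge h_{\theta'}(u)+\delta|u|$ for all $u$.

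Each ball $B(y_i,\delta)$ has positive $Q_\theta$-mass. So for some $c>0$ and all $u$,
$$\int e^{u\cdot y-|y|^2/2\sigma^2}Q_\theta(dy)\ \ge\ c\,e^{h_{\theta'}(u)}\ \ge\ c\int e^{u\cdot y-|y|^2/2\sigma^2}Q_{\theta'}(dy).$$
Taking $u=x/\sigma^2$ gives $l_\theta\ge c\,l_{\theta'}$. Thus for some $\beta\in(0,1)$, the set $\Gamma=\{(\theta,\theta'):\theta\ne\theta',\ l_\theta\ge\beta l_{\theta'}\}$ has positive probability.

Write $P_2=\iint\frac12(l_\theta^{\otimes2}+l_{\theta'}^{\otimes2})\,d\pi\,d\pi$. On $\Gamma$, substitute the identity
$$l_\theta^{\otimes2}+l_{\theta'}^{\otimes2}=\frac{(l_\theta-\beta l_{\theta'})^{\otimes2}+(\beta l_\theta+l_{\theta'})^{\otimes2}}{1+\beta^2},$$
and normalise the two new positive measures. This gives a rival with two-view law $P_2$.

With positive probability its likelihood is $(\beta l_\theta+l_{\theta'})/(1+\beta)$. This is not a likelihood of the model, because Gaussian convolution is injective and $O_\theta\cup O_{\theta'}$ is not an orbit. ∎

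### A.5 More views

Part (a) below is a flat extension argument in the sense of Curto & Fialkow (1996). Part (b) is a dimension count in the spirit of Sontag (2002).

*Proof of Proposition 1.* (a) Suppose $a\in L^2(\pi)$ is orthogonal to all products of $n$ functions $l(\varphi)$. Take the $\varphi$ to be characters and divide by the characteristic function of the noise. This gives $\mathbb E[a(\theta)e^{i\sum_r\xi_r\cdot Y_r}]=0$ on a dense set of $(\xi_1,\dots,\xi_n)$, hence everywhere. Since $\theta$ is a function of $Y_{1:n}$, it follows that $a=0$. So $n$ views are complete.

Let a rival have law $P_{2n+2}$. Then the map $\prod_{i\le n+1}l(\varphi_i)\mapsto\prod_{i\le n+1}k(\varphi_i)$ preserves inner products, and extends to an isometry $U$ on $L^2(\pi)$.

The identity $U(l(\varphi)g)=k(\varphi)Ug$ holds when $g$ is a product of $n$ factors. By density it holds for all $g$. By induction, $U\prod_{i\le N}l(\varphi_i)=\prod_{i\le N}k(\varphi_i)$ for every $N$. Pairing with $U1=1$ shows that all the $N$-view laws agree.

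(b) Fix $\theta$, and let $A_r$ be the set of $\theta'\ne\theta$ with $Y_1,\dots,Y_r\in f(\theta',S)$. This set is definable. If it is non-empty and has dimension $e$, then $e$-dimensional Hausdorff measure on it is σ-finite and non-zero, by $C^1$ cell decomposition (van den Dries, 1998).

Each of its points belongs to $A_{r+1}$ with probability zero. By Fubini's theorem, $A_{r+1}$ is almost surely null for this measure, so it is empty or has smaller dimension. Hence $A_{d+1}$ is almost surely empty. The map returning the unique compatible content is definable, and therefore Borel. ∎

### A.6 InfoNCE

*Proof of Corollary 1.* We use only that $m$ views determine the posterior and that $n$ views are complete for some $n<m$. This covers Theorem 1, Theorem 2(a) and Proposition 1.

(a) By (1), a minimiser has $P^q_m=P_m$. Its rival is therefore equivalent to the model.

(b) Let $J$ be the cell containing $\theta$ in a finite partition, and let $q$ be the posterior of $J$. By convexity,
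$$\mathrm{KL}(P_m\|P^q_m)\le m\,(I[X;\theta]-I[X;J]).$$
This tends to zero along refining partitions that generate the Borel σ-algebra.

Now take any minimising sequence $q_j$. By (1) and Pinsker's inequality, $P_m^{q_j}\to P_m$ in total variation. The random measures $k^j_Z$ all have mean $P$, so they are tight. Every limit has $m$-view law $P_m$, and is therefore distributed as $l_\theta$. Thus $k^j_Z$ converges in law to $l_\theta$.

Fix $\delta>0$. By completeness there is a bounded continuous $\varphi$ on $\mathcal X^n$ with
$$\mathbb E\,|\Phi(l_\theta)-l_\theta^{\otimes n}(\varphi)|<\delta .$$
By convergence in law, the same bound holds with $k^j_Z$ in place of $l_\theta$ for large $j$. So, at a cost of $2\delta$, we may replace $\Phi(\eta)$ by $\eta^{\otimes n}(\varphi)$.

The two terms being compared then become $\mathbb E[\varphi(X_{2:n+1})\mid X_1]$, computed under $P^{q_j}_m$ and under $P_m$. These laws have the same first marginal, and their total variation distance tends to zero. Hence the difference tends to zero in $L^1(P)$. ∎

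### A.7 Two views, asymptotically

We use two classical theorems. Hats on functions and measures denote Fourier transforms.

- *Hardy's theorem* (see Folland & Sitaram, 1997). If $|\psi(x)|\le Ce^{-|x|^2/4b}$ and $|\hat\psi(\xi)|\le Ce^{-b|\xi|^2}$ on $\mathbb R^d$, then $\psi$ is a multiple of $e^{-|x|^2/4b}$.
- *Cramér's theorem.* If a sum of two independent random vectors is Gaussian, then both are Gaussian.

**Lemma 4** (after Zheng & Zhou, 2026). *Let $\eta$ be a random positive measure on $\mathbb R^d$ with bounded total mass, and let $b>0$. If $\mathbb E|\hat\eta(\xi)|^2=e^{-b|\xi|^2}\,\mathbb E[\hat\eta(0)^2]$ for all $\xi$, then $\eta$ is almost surely a multiple of some $N(M,bI)$.*

*Proof.* Let $\check\eta$ be the reflection of $\eta$, and let $B$ be an event. The measure $\mathbb E[1_B\,\eta*\check\eta]$ is dominated by $\mathbb E[\eta*\check\eta]$, which is a multiple of $N(0,2bI)$. Its Fourier transform $\mathbb E[1_B|\hat\eta|^2]$ is at most $Ce^{-b|\xi|^2}$.

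By Hardy's theorem, $\mathbb E[1_B|\hat\eta(\xi)|^2]=e^{-b|\xi|^2}\mathbb E[1_B\hat\eta(0)^2]$. Since $B$ is arbitrary, almost surely $|\hat\eta(\xi)|^2=e^{-b|\xi|^2}\hat\eta(0)^2$ for all rational $\xi$, hence for all $\xi$. Cramér's theorem finishes the proof. ∎

*Proof of Theorem 3.* We suppress $j$ and use primes for a second view. By (1) and Pinsker's inequality, the true and rival two-view laws are at total variation distance $o(1)$. Their one-view laws are equal.

Let $\chi\ge0$ be a continuous, compactly supported function of a positive semidefinite matrix. For a probability law $\eta$ of a pair $(v,\Sigma)$, define
$$\Psi_{\chi,\xi}(\eta)=\int\chi(\Sigma)\,e^{i\xi\cdot v+\xi^\top\Sigma\xi/2}\,\eta(dv,d\Sigma).$$
This functional is bounded and weakly continuous.

Let $\eta^{\rm tr}$ be the law of $(t-\vartheta,\Sigma)$ given $\theta$. Let $\eta^{\rm riv}$ be the rival's law of $(t-\hat\vartheta(Z),\Sigma)$ given $Z$. Assumption 3 shows that $t-\vartheta$ is tight and that
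$$\Psi_{\chi,\xi}(\eta^{\rm tr})-\Psi_{\chi,0}(\eta^{\rm tr})\to0\quad\text{in probability.} \tag{5}$$

*Step 1: the rival also satisfies (5).* The difference $t-t'$ is tight in the true model, hence in the rival. In each coordinate $i$, the symmetrisation inequality for medians gives, in the rival,
$$\mathbb P(|t_i-\hat\vartheta_i(Z)|>r)\le2\,\mathbb P(|t_i-t_i'|>r).$$
So the random measures $\eta^{\rm riv}$ are tight. Let $\eta$ be a subsequential limit in law.

In either model,
$$\mathbb E|\Psi_{\chi,\xi}|^2=\mathbb E\Big[\chi(\Sigma)\chi(\Sigma')\,e^{i\xi\cdot(t-t')+\xi^\top(\Sigma+\Sigma')\xi/2}\Big].$$
This is the expectation of a uniformly bounded function of two views. So (5) implies $\mathbb E|\Psi_{\chi,\xi}(\eta)|^2=\mathbb E[\Psi_{\chi,0}(\eta)^2]$.

Choose $b>0$ with $\Sigma\preceq bI$ on the support of $\chi$. The positive measure
$$\int\chi(\Sigma)\,N(v,bI-\Sigma)\,\eta(dv,d\Sigma)$$
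has Fourier transform $e^{-b|\xi|^2/2}\Psi_{\chi,\xi}(\eta)$. By Lemma 4, almost surely
$$\Psi_{\chi,\xi}(\eta)=\Psi_{\chi,0}(\eta)\,e^{i\xi\cdot M_\chi}\quad\text{for all }\xi .$$

Apply this to a countable dense family of functions $\chi$ that is closed under addition. The functional $\Psi$ is additive in $\chi$, and distinct characters are linearly independent. Hence $M_\chi$ takes a single value $M$ over all $\chi$ with $\Psi_{\chi,0}(\eta)>0$. It follows that, under $\eta$, the law of $v$ given $\Sigma$ is $N(M,\Sigma)$.

Each coordinate $v_i$ then has the unique median $M_i$. Zero is a median of $v_i$ under $\eta^{\rm riv}$, and this property survives weak limits. So $M=0$. This holds for every subsequential limit, which proves (5) for $\eta^{\rm riv}$.

*Step 2: the posteriors merge.* Take $0\le\chi\le1$. By conditional independence,
$$\mathbb E\Big[\chi(\Sigma')\,e^{i\xi\cdot(t'-t)+\xi^\top\Sigma'\xi/2}\,\Big|\,X\Big]=\mathbb E\Big[e^{i\xi\cdot(\vartheta-t)}\,\Psi_{\chi,\xi}(\eta^{\rm tr})\,\Big|\,X\Big].$$
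By (5), the right side is within $\mathbb E[1-\chi(\Sigma)]+o(1)$ of $\mathbb E[e^{i\xi\cdot(\vartheta-t)}\mid X]$ in $L^1(P)$. By Step 1, the same holds in the rival with $\hat\vartheta(Z)$ in place of $\vartheta$.

The left sides for the two models differ by $o(1)$ in $L^1(P)$. By tightness, we can choose $\chi$ to make $\mathbb E[1-\chi(\Sigma)]$ uniformly small. This proves the theorem for $\Phi(v)=e^{i\xi\cdot v}$, and hence for trigonometric polynomials.

Finally, $\vartheta-t$ and $\hat\vartheta(Z)-t$ are both tight. On any cube, a bounded continuous $\Phi$ is a uniform limit of trigonometric polynomials that are bounded everywhere by $\|\Phi\|_\infty+1$. The general case follows. ∎
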